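# The Inclusion Problem for Parallel Learning up to Success Ratio One Half

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the model of parallel learning due to Kinber, Smith, Velauthapillai and Wiehagen [4], a machine reads $n$ distinct functions from a class and eventually outputs one program for each of them. The class belongs to $(m,n)FIN$ if some machine always gets at least $m$ of these programs right. The inclusion problem asks when $(m,n)FIN\subseteq(h,k)FIN$.

An obvious method is to divide the $k$ functions into blocks and run the given machine on each block. This succeeds if
$$k-h\ \ge\ \lceil h/m\rceil\,(n-m).\tag{1}$$
But the machine could also be run on all $\binom nk{}$-many overlapping choices of inputs, one for each $n$-element subset of the $k$ functions. Can anything be gained by comparing its answers?

Kummer and Stephan [5] posed this as an open problem and conjectured that nothing can be gained. They obtained the necessity of (1) for $k\le n$, for $m=1$, for $(m,h)=(2,3)$, and for $n=h=m+1$. They singled out $(m,h)=(2,5)$ and $(m,h)=(3,4)$ as open cases. Inclusions have since been characterized by games or combinatorial conditions for teams of finite learners [1] and for frequency computation [6]. We know of no published solution to their problem on parallel learning.

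In this paper we determine the pairs $(m,n)$ for which the conjecture is true.

- If $2m\le n$, then for all $h,k$ the inclusion $(m,n)FIN\subseteq(h,k)FIN$ is equivalent to (1). This is our main result (Theorem 3.4).
- The bound is sharp. For every pair with $m<n<2m$ there are inclusions which violate (1) (Corollary 4.3). We do not determine all inclusions in this range.

As applications we show that the possible success rates of classes are exactly the numbers in $[0,1/2]\cup\{1\}$, and we decide the two open cases from [5] for every $n$.

The idea of passing through a game is taken from [5]. The new ingredient is a strategy which makes no irreversible move until it has found out which of the given programs the simulating machine depends on (Lemma 3.1). After that, a counting argument finds the right diagonalization step.

### 1.1 Notation and Definitions

We write $\omega$ for the natural numbers, $[k]$ for $\{1,\dots,k\}$, and $REC$ for the total recursive functions. A string is regarded as a function on an initial segment of $\omega$, and $f\restriction s$ is the string of the first $s$ values of $f$. We write $\sigma\preceq F$ if the partial function $F$ extends $\sigma$. Two partial functions *conflict* if they are defined and different at some argument.

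**Definition 1.1** [4] Let $1\le m\le n$. A class $S\subseteq REC$ is in $(m,n)FIN$ if there is a machine with the following property. Given growing initial segments of pairwise distinct $f_1,\dots,f_n\in S$, it eventually makes a single output $(e_1,\dots,e_n)$, and $\varphi_{e_j}=f_j$ for at least $m$ indices $j$.

The incorrect programs may compute partial functions. Throughout, $1\le m\le n$ and $1\le h\le k$.

**Definition 1.2** The *success rate* of $S$ is $\sup\{m/n: S\in(m,n)FIN\}$, where $\sup\emptyset=0$.

### 1.2 Basic Facts

**Fact 1.3** ([4]; see [5, Fact 1.2]) *The following inclusions hold:*

- $(m+1,n+1)FIN\subseteq(m,n)FIN\subseteq(m,n+1)FIN$;
- $(m,n)FIN\cap(h,k)FIN\subseteq(m+h,n+k)FIN$.

**Corollary 1.4** *Starting from $(m,n)$, these rules generate exactly the pairs $(h,k)$ which satisfy* (1).

**Proof:** Condition (1) holds for $(h,k)=(m,n)$, and each rule preserves it. Conversely, assume (1) and put $r=\lceil h/m\rceil$. The rules lead from $(m,n)$ to $(rm,rn)$, then to $(h,h+r(n-m))$, and then to $(h,k)$. ∎

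We also use Hall's theorem [2]: in a finite bipartite graph, one side can be matched into the other iff each of its subsets $X$ has at least $|X|$ neighbours.

## 2 A Game for Noninclusions

As in [5], the players are called Anke and Boris. Anke controls the programs of the $(m,n)$-learner and Boris those of the $(h,k)$-learner. Our game records only where Anke's programs lag behind his.

**Definition 2.1** A *position* consists of a finite set $Y$ of *coordinates*, a *target* $h\ge1$, and a finite family of *panels*. Panel $i$ has a domain $D_i\subseteq Y$, a *quota* $m_i$ with $1\le m_i\le|D_i|$, and a *reserve* $R_i\subseteq D_i$. Its *allowance* is $d_i=|D_i|-m_i$. In each position Anke chooses between two kinds of move.

- **Round.** For each panel she names a set $C_i\subseteq D_i$ with $|C_i|\ge m_i$. Boris answers with a set $B\subseteq Y$ of size $h$. Each reserve $R_i$ is replaced by $(R_i\cup(B\cap D_i))\setminus C_i$.
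- **Cut.** She names disjoint sets $Z,T\subseteq Y$ with $|T|<h$. Panel $i$ *secures* the coordinates in $(D_i\cap T)\cup(R_i\cap Z)$ and *loses* those in $(D_i\cap Z)\setminus R_i$. The cut is legal only if no panel loses more than its allowance.

After a cut, $Z\cup T$ is deleted from $Y$ and from all domains and reserves. The target decreases by $|T|$. Each quota decreases by the number of coordinates secured, so each allowance decreases by the number lost. Panels whose quota is no longer positive are removed.

Anke wins when Boris cannot answer in a round, that is, when $|Y|<h$. Boris wins all infinite plays.

In a round, the programs indexed by $C_i$ and $B$ are extended. A cut makes Boris wrong on $Z$ and concedes $T$ to him. Note that a panel which secures at least its quota automatically stays within its allowance.

For a set $\mathcal P$ of pairs $(m,n)$, the game $\Gamma(\mathcal P;h,k)$ starts with $Y=[k]$, target $h$, and empty reserves. It has one panel with domain $D\subseteq[k]$ and allowance $d$ whenever there is $(m,n)\in\mathcal P$ with $|D|=\min(n,k)$ and $d=n-m<|D|$. There are only finitely many panels, even if $\mathcal P$ is infinite.

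**Theorem 2.2** *For every $\mathcal P$ there is a class $S\subseteq REC$ such that*

- *$S\in(m,n)FIN$ for all $(m,n)\in\mathcal P$;*
- *$S\notin(h,k)FIN$ whenever Anke has a winning strategy in $\Gamma(\mathcal P;h,k)$.*

**Proof:** We defeat each machine by a finite block of functions, and combine the blocks by the nonuniform method of [4, 5].

List, not necessarily effectively, all triples $(L,h,k)$ such that $L$ is a machine with $k$ inputs and Anke wins $\Gamma(\mathcal P;h,k)$. By König's lemma her winning strategy is a finite tree. For the $r$-th triple let $c$ code the machine, the game and such a tree. All our functions will be almost everywhere zero, so we can choose $b$ such that the functions of the earlier blocks vanish from $b$ on. For $j\in[k]$ define $a_j$ by
$$a_j(0)=\langle r,b,c,j\rangle,\qquad a_j(x)=0\quad(x>0).$$

Uniformly in $r,b,c$ we enumerate partial functions $F_{i,j}$, for all panels $i$ and all $j\in D_i$. We also define the block $f_1,\dots,f_k$, where $f_j$ differs from $a_j$ in at most one place and $f_j(0)=a_j(0)$. They will satisfy:

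(I) For each panel $i$, the number of $j$ with $F_{i,j}=f_j$ is at least its initial quota.

(II) $L$ does not produce $h$ correct programs on input $f_1,\dots,f_k$.

*Construction.* Run $L$ on $a_1,\dots,a_k$, and meanwhile extend every $F_{i,j}$ step by step along $a_j$. If $L$ never makes an output, take $f_j=a_j$. Then (I) and (II) hold.

Otherwise let $\psi_1,\dots,\psi_k$ be the functions computed by its output, and choose $t\ge1$ such that $L$ has read only arguments below $t$. Now follow Anke's strategy.

*To perform a round,* choose $x$ larger than $t$, than all earlier choices of $x$, and than the lengths of all $F_{i,j}$ with $j\in Y$. Search for a set $B\subseteq Y$ whose size is the current target and such that $\psi_j(x)=0$ for all $j\in B$. During the search, extend the functions $F_{i,j}$ with $j\in C_i$ step by step along $a_j$. If $B$ is found, it is Boris' answer, and we set $x_j=x$ for all $j\in B$.

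By the rule for reserves, whenever $j\in R_i$ the number $x_j$ is defined and $F_{i,j}\preceq a_j\restriction x_j$.

*To perform a cut,* treat each $j\in Z\cup T$ as follows.

- If $j\in T$, let $f_j=a_j$ and complete every $F_{i,j}$ to $f_j$.
- If $j\in Z$ and $x_j$ is defined, obtain $f_j$ from $a_j$ by changing the value at $x_j$ to 1. Complete $F_{i,j}$ to $f_j$ for all panels with $j\in R_i$.
- If $j\in Z$ and $x_j$ is undefined, obtain $f_j$ by changing $a_j$ at $t$ so that $f_j\ne\psi_j$. This choice is noneffective, but no panel secures $j$ and the enumeration does not depend on it.

Since Anke's strategy wins, some round is never completed. Put $f_j=a_j$ for the coordinates which are then still in $Y$.

*Verification.* We have $F_{i,j}=f_j$ for all coordinates secured by panel $i$, and for all $j\in C_i$ in the last round. This gives (I). The functions $f_j$ and $a_j$ agree below $t$, so $L$ makes the same output on both tuples. Its programs are wrong on all the sets $Z$. On the final set $Y$, the number of correct programs is less than the final target. The target has decreased by exactly the number of conceded coordinates, so (II) holds.

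Let $S$ be the union of all blocks. It remains to learn $S$ with parameters $(m,n)\in\mathcal P$. Given $n$ distinct members of $S$, read their values at 0 and find the largest block number $r$, together with its $b$ and $c$. The inputs from earlier blocks vanish from $b$ on, so they can be identified exactly.

The inputs from block $r$ have coordinates in some set $D\subseteq[k]$ of size $\min(n,k)$. If $|D|\le n-m$, output arbitrary programs for them. Otherwise output the programs for the $F_{i,j}$ of the panel with domain $D$ and allowance $n-m$. By (I), at most $n-m$ outputs are wrong. ∎

## 3 Explicit Results for Ratios up to One Half

### 3.1 Building Up Reserves

Anke will keep for each panel a *bank* $K_i\subseteq R_i$ with $|K_i|\le m_i$. Given the banks and a set $M\subseteq Y$, define
$$J(M)=\{i:\ |K_i\cap M|<m_i\ \text{ and }\ D_i\cap M\not\subseteq K_i\}.$$
Only these panels can be harmed by making Boris wrong on $M$. Every other panel would secure its quota or lose nothing. The next lemma produces a set $M$ for which $J(M)$ is small in a weighted sense.

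**Lemma 3.1** *Suppose that $m_i\le d_i$ for all panels, and $|Y|\ge h$. In finitely many rounds and without any cut, Anke can force a position with banks $K_i$ and a set $M\subseteq Y$ such that*
$$|M|\ \ge\ h+\sum_{i\in J(M)}(d_i-|K_i|).\tag{2}$$

**Proof:** The banks start empty. Anke always chooses $C_i$ disjoint from $K_i$, so banked coordinates stay in the reserve.

Put $c_i=d_i-|K_i|$. By hypothesis $c_i\ge0$. Anke may order panel $i$ to *watch* a set $E_i\subseteq D_i\setminus K_i$ with $|E_i|\le c_i$. As long as the order stands, she chooses $C_i$ disjoint from $K_i\cup E_i$. Any element of $E_i$ played by Boris then enters $R_i$.

By recursion on $|M|$ we define a procedure $P(M)$. It is called only when all panels under orders satisfy $D_i\cap M\subseteq K_i$. It will have these properties:

(a) After finitely many rounds it either *succeeds*, meaning that (2) holds for some subset of $M$, or it *exits* immediately after an answer $B\not\subseteq M$.

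(b) It never decreases a number $|K_i\cap M'|$ with $M'\supseteq M$.

(c) It changes neither the bank nor the order of any panel which satisfied $D_i\cap M\subseteq K_i$ at the time of the call.

A success stops all pending calls. An order is withdrawn when the pass which issued it ends or exits. The procedure repeats the following pass.

**(1) Test for success.** If inequality (2) holds for $M$, succeed. Otherwise let $U_i=(D_i\cap M)\setminus K_i$ for $i\in J(M)$. These sets are nonempty. Form a bipartite graph with $c_i$ copies of each $i\in J(M)$, each copy adjacent to the elements of $U_i$. If all copies can be matched, go to step (2), and otherwise to step (3).

**(2) Play one round.** Let each $i\in J(M)$ watch the set $E_i$ matched to its copies, and play a round. If $B\not\subseteq M$, exit. Otherwise $B$ meets some $E_i$, because these disjoint subsets of $M$ have total size $\sum c_i>|M|-h$. Go to step (4).

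**(3) Descend to a smaller set.** By Hall's theorem there is an inclusion-minimal set $X$ of copies whose neighbourhood $H$ satisfies $|H|<|X|$. Note that $H\ne\emptyset$. If one copy is deleted from $X$, the rest can be matched, by minimality. This matching has size $|X|-1\ge|H|$, so it covers $H$.

Let each panel with a copy in $X$ watch the set $E_i$ matched to its copies. Then $\bigcup E_i=H$. For these panels $U_i\subseteq H$, and hence $D_i\cap(M\setminus H)\subseteq K_i$. So we may call $P(M\setminus H)$, and by (c) their banks and orders are unchanged during the call.

Suppose the call exits after an answer $B$. If $B\not\subseteq M$, exit as well. Otherwise $B$ meets $H$, and hence some $E_i$. Go to step (4).

**(4) Improve a bank.** Choose a set $E_i$ from this pass and $z\in B\cap E_i$. Then $z\in R_i\cap M$. Add $z$ to $K_i$. If now $|K_i|>m_i$, delete an element of $K_i\setminus M$. Such an element exists, since $|K_i\cap M|<m_i$ held before the addition. This ends the pass.

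Step (4) adds an element of $M$ and deletes at most one element, so (b) follows by induction. Property (c) holds because the panels in question never belong to $J(M')$ for any $M'\subseteq M$. Each completed pass increases $\sum_i|K_i\cap M|$, since by (b) the inner call does not decrease it. This sum is at most $\sum_i m_i$. By induction every pass is finite, so (a) holds. For $M=\emptyset$ there is no inner call, and the procedure exits in step (2).

Finally, $P(Y)$ cannot exit, so it succeeds. ∎

In the position given by Lemma 3.1 we use the notation
$$J=J(M),\qquad N=Y\setminus M,\qquad e_i=m_i-|K_i|,\qquad \beta=\sum_{i\in J}(d_i-m_i).$$
Then (2) says $|M|\ge h+\beta+\sum_{i\in J}e_i$, or equivalently
$$|N|+\sum_{i\in J}e_i\ \le\ |Y|-h-\beta.\tag{3}$$
Note also that $|D_i\setminus K_i|=d_i+e_i$.

**Lemma 3.2** *In this position the following hold.*

(a) *If $\sum_{i\in J}m_i<h$, there is a legal cut with $|T|\le\sum_{i\in J}m_i$ and $|Z|>\sum_{i\in J}d_i$ which does not change the allowance of any remaining panel.*

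(b) *Suppose that $T\subseteq Y$ satisfies $|T|<h$, that $|N\setminus T|\le d_i$ for all panels $i$, and that $|D_i\setminus(K_i\cup T)|\le d_i$ for all $i\in J$. Then Anke wins.*

**Proof:** (a) For $i\in J$ choose $A_i\subseteq D_i\setminus K_i$ of size $e_i$. Put
$$T=\bigcup_{i\in J}\big(A_i\cup(K_i\setminus M)\big),\qquad Z=M\setminus T.$$
Then $|T|\le\sum_{i\in J}m_i$ and $|T\cap M|\le\sum_{i\in J}e_i$. Hence $|Z|\ge h+\beta>\sum_{i\in J}d_i$.

A panel in $J$ secures the $m_i$ elements of $K_i\cup A_i$. A panel outside $J$ either secures $m_i$ elements of $K_i\cap M$, or has $D_i\cap M\subseteq K_i$ and loses nothing.

(b) Let $Z=Y\setminus T$. A panel in $J$ loses only elements of $D_i\setminus(K_i\cup T)$. A panel outside $J$ secures its quota or loses only elements of $N\setminus T$. So the cut is legal. It leaves no coordinates and a positive target. ∎

### 3.2 A Covering Lemma

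The exact bound in (1) requires one further counting argument.

**Lemma 3.3** *Let $q,m,d\ge0$ and $|Y|\le q(m+d)+d$. Call $\max(0,|V|-d)$ the* excess *of a set $V$. Suppose that finitely many sets $V_i\subseteq Y$ have excess at most $m$ each, and at most $(q+1)m$ in total. Then there is $T\subseteq Y$ with $|T|\le qm$ and $|V_i\setminus T|\le d$ for all $i$.*

**Proof:** We use induction on $m$. If $m=0$ or $q=0$, take $T=\emptyset$. Otherwise discard the sets of excess 0, and add dummy points so that $|Y|=q(m+d)+d$. It suffices to delete $q$ points so that every excess becomes at most $m-1$ and the total becomes at most $(q+1)(m-1)$.

Call a set *full* if its excess is $m$. A *greedy deletion* removes a point from a set of largest excess, or any point if all excesses are 0.

If the total is less than $(q+1)m$, there are at most $q$ full sets, and $q$ greedy deletions suffice.

Suppose the total is $(q+1)m$, so that there are at least $q+1$ sets. We find a point $x$ which lies in two of them and is avoided by at most $q-1$ full sets.

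- If fewer than $q$ sets are full, any point in two sets will do. One exists because the sizes add up to at least $(q+1)(m+d)>|Y|$.
- Otherwise $q$ or $q+1$ sets are full. Take $q+1$ sets including all the full ones. Their sizes add up to at least $q(m+d)+d+1>|Y|$. Choose $x$ in two of them.

Deleting $x$ lowers the total by at least 2. Now $q-1$ greedy deletions suffice. ∎

### 3.3 The Inclusion Theorem

**Theorem 3.4** *Let $2m\le n$. For all $1\le h\le k$,*
$$(m,n)FIN\subseteq(h,k)FIN\iff k-h\ge\lceil h/m\rceil\,(n-m).$$

**Proof:** ($\Leftarrow$) follows from Corollary 1.4.

($\Rightarrow$) Put $d=n-m$, so $d\ge m$. By Theorem 2.2 it suffices to show that Anke wins every position in which all quotas are at most $m$, all allowances equal $d$, and
$$|Y|-h<\lceil h/m\rceil\,d.\tag{4}$$

We use induction on $|Y|$. If $|Y|<h$ she wins at once, so assume $|Y|\ge h$. Let $q=\lceil h/m\rceil-1$. If $h>qm+1$, she concedes one coordinate by a cut with $Z=\emptyset$. This changes neither side of (4), and the induction hypothesis applies. So assume $h=qm+1$. Then (4) gives $|Y|\le q(m+d)+d$.

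Anke plays according to Lemma 3.1. There are two cases.

*Case 1: $|J|\le q$.* Then $\sum_{i\in J}m_i<h$. She makes the cut of Lemma 3.2(a), which has $|T|\le|J|m$ and $|Z|>|J|d$. The new coordinate set $Y'$ and target $h'$ satisfy $h'\ge(q-|J|)m+1$ and
$$|Y'|-h'=|Y|-h-|Z|<(q+1-|J|)\,d\le\lceil h'/m\rceil\,d.$$
The remaining allowances are unchanged and $|Y'|<|Y|$, so the induction hypothesis applies.

*Case 2: $|J|\ge q+1$.* Then $\beta\ge(q+1)(d-m)$. By (3) and (4),
$$|N|+\sum_{i\in J}e_i<(q+1)m.$$

If $|N|\ge d$, let $T$ consist of $|N|-d$ elements of $N$ together with $e_i$ elements of $D_i\setminus K_i$ for each $i\in J$. Then $|T|<(q+1)m-d\le qm$.

If $|N|<d$, apply Lemma 3.3 to the sets $D_i\setminus K_i$ for $i\in J$. Their excesses are the numbers $e_i\le m$. We again obtain a set $T$ with $|T|\le qm$.

In both subcases $T$ satisfies the conditions of Lemma 3.2(b), and Anke wins. ∎

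For example, if $m/n=h/k\le1/2$, then $(m,n)FIN\subseteq(h,k)FIN$ iff $m$ divides $h$. The same strategy also handles infinitely many pairs $(m,n)$ at once.

**Theorem 3.5** *For every real $\rho\in[0,1/2]$ there is a class $S\subseteq REC$ such that $S\in(h,k)FIN$ iff $h/k\le\rho$.*

**Proof:** Let $\mathcal P=\{(m,n):m/n\le\rho\}$. By Theorem 2.2 it suffices to show that Anke wins $\Gamma(\mathcal P;h,k)$ whenever $h/k>\rho$. If $\rho=0$, there are no panels, and she wins by the cut with $Z=Y$.

Otherwise put $\alpha=(1-\rho)/\rho\ge1$. The starting position satisfies $|Y|-h<\alpha h$, and $d_i\ge\alpha m_i$ for all panels. We show by induction on $|Y|$ that she wins every such position. We may assume $|Y|\ge h$ and apply Lemma 3.1.

If $\sum_{i\in J}m_i<h$, the cut of Lemma 3.2(a) has $|Z|>\alpha|T|$. It therefore preserves both conditions and decreases $|Y|$.

If $\sum_{i\in J}m_i\ge h$, then $\beta\ge(\alpha-1)h$, and (3) gives $|N|+\sum_{i\in J}e_i<h$. Let $T$ consist of $N$ and of $e_i$ elements of $D_i\setminus K_i$ for each $i\in J$. Lemma 3.2(b) applies. ∎

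## 4 Inclusions for Ratios above One Half

In this section $m<n<2m$, $d=n-m$ and $k\ge n$. Let $S\in(m,n)FIN$, and let $f=(f_1,\dots,f_k)$ be a tuple of distinct members of $S$. Our $k$-input learners first wait until the given machine has made its output on every $n$-element set $D\subseteq[k]$. Let $F_{D,j}$, $j\in D$, be the functions computed by that output. The learners then output programs for functions $g_1,\dots,g_k$ which are enumerated from the $F_{D,j}$.

Let $v=(v_1,\dots,v_k)$ be a tuple of strings of a common length. We say that $D$ *hits* $v$ at $j\in D$ if $v_j\preceq F_{D,j}$, and that $D$ *conflicts with* $v$ at $j$ if $F_{D,j}$ and $v_j$ conflict. Call $v$ a *candidate* if every $D$ hits it at $m$ or more coordinates. The candidates can be enumerated effectively, and they include $f\restriction s=(f_1\restriction s,\dots,f_k\restriction s)$ for every $s$.

The next observation is the majority argument familiar from Trakhtenbrot's theorem on frequency computation (see [3, 7]).

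**Fact 4.1** *Two candidates conflict in at most $2d$ coordinates.*

**Proof:** Otherwise choose $D$ containing $2d+1\le n$ coordinates where they conflict. At one of these $D$ hits both candidates, which is impossible. ∎

### 4.1 Sharpness of the Bound

**Theorem 4.2** *Let $m<n<2m$ and $0<\varepsilon<1$. Then $(m,n)FIN\subseteq(\lceil(1-\varepsilon)k\rceil,k)FIN$ for all sufficiently large $k$.*

**Proof:** We extend $g_z$ only if a mistake at $z$ would noticeably increase a bounded potential.

Fix a rational $\delta$ with $0<\delta<(\varepsilon/2)^n/n!$, and put $\eta=\delta/(12d)$. Let $Q\subseteq[k]$ contain each coordinate independently with probability $\eta$. Expectations over $Q$ are finite rational sums, so the construction is deterministic. For a family $\mathcal A$ of subsets of $[k]$ let
$$\|\mathcal A\|=\sum_{A\in\mathcal A}k^{-|A|}\le(1+1/k)^k<3.$$

*Construction.* The strings $g_j$ start empty. At stage $s\ge1$ find a candidate $v^s$ of length $s$, and for each $D$ a set $H_s(D)$ of $m$ coordinates where $D$ hits it. Let $F^s_{D,j}$ be the part of $F_{D,j}$ on arguments below $s$ which has been computed so far, including these hits. For $u\in\{v^s,f\}$ define
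$$\begin{aligned}
W_s(u)&=\{j: g_j\text{ conflicts with }u_j\text{ at the start of stage }s\},\\
I_s(D,u)&=\{j\in D\cap W_s(u): F^s_{D,j}\text{ conflicts with }u_j\},\\
\mathcal A_s(u,Q)&=\{D\setminus E: |D|=n,\ E\subseteq I_s(D,u)\cap Q\}.
\end{aligned}$$
For $z\notin W_s(v^s)$ let
$$\mathcal B_s(z,Q)=\{D\setminus(E\cup\{z\}): z\in H_s(D),\ E\subseteq I_s(D,v^s)\cap Q\}\setminus\mathcal A_s(v^s,Q).$$
Extend $g_z$ to $v^s_z$ if $z\notin W_s(v^s)$ and $\mathbb E\|\mathcal B_s(z,Q)\|\ge\delta$.

*Few coordinates are omitted.* Let $O$ be the set of $z\notin W_s(v^s)$ which are not extended at stage $s$. Fix $Q$ with $\sum_{z\in O}\|\mathcal B_s(z,Q)\|\le\delta k$.

Every $n$-element subset of $O$ belongs to $\mathcal A_s(v^s,Q)$, so it contains a minimal member $A=D\setminus E$ of this family. Take $z\in H_s(D)$. A hit is not a conflict, so $z\in A$. By minimality $A\setminus\{z\}\in\mathcal B_s(z,Q)$.

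For a given $z$ and $A'\in\mathcal B_s(z,Q)$, at most $k^{n-1-|A'|}$ sets of size $n$ contain $A'\cup\{z\}$. Hence
$$\binom{|O|}{n}\le k^{n-1}\sum_{z\in O}\|\mathcal B_s(z,Q)\|\le\delta k^n.$$
For large $k$ this implies $|O|\le\varepsilon k/2$.

*Few coordinates receive wrong values.* The numbers $\Phi_s=\mathbb E\|\mathcal A_s(f,Q)\|$ are nondecreasing and lie in $[0,3)$. Suppose that $z\in W_{s+1}(f)\setminus W_s(f)$. Let $\Delta$ be the set of coordinates where $v^s$ conflicts with $f$. Then $z\in\Delta$, and $|\Delta|\le2d$ by Fact 4.1.

Consider any $Q$ with $Q\cap\Delta=\{z\}$. Outside $\Delta$ the tuples $v^s$ and $f\restriction s$ coincide, and $z$ is in neither $W_s(v^s)$ nor $W_s(f)$. So $I_s(D,v^s)\cap Q=I_s(D,f)\cap Q$ for all $D$. Moreover, $z\in H_s(D)$ implies $z\in I_{s+1}(D,f)$. Therefore
$$\mathcal B_s(z,Q)\subseteq\mathcal A_{s+1}(f,Q)\setminus\mathcal A_s(f,Q).$$

The family $\mathcal B_s(z,Q)$ does not depend on whether $z\in Q$, and $Q$ meets $\Delta\setminus\{z\}$ with probability at most $2d\eta$. It follows that
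$$\Phi_{s+1}-\Phi_s\ge\eta(\delta-3\cdot2d\eta)=\eta\delta/2.$$
So $W_s(f)$ grows in at most $6/(\eta\delta)$ stages, each time by at most $2d$ elements. Its size never exceeds $c=12d/(\eta\delta)$, which is independent of $k$.

Consequently $|W_s(v^s)|\le c+2d$, and at every stage at most $\varepsilon k/2+c+2d$ coordinates are not extended. At most that many $g_j$ remain finite, and at most $c$ conflict with $f_j$. For large $k$ the total is at most $\varepsilon k$. ∎

Condition (1) implies $h/k\le m/n$, and for $m=n$ it always holds. Together with Theorems 3.4 and 3.5 this gives two complete classifications.

**Corollary 4.3** *Fix $1\le m\le n$. All inclusions $(m,n)FIN\subseteq(h,k)FIN$ are generated by Fact 1.3 iff $2m\le n$ or $m=n$.*

**Corollary 4.4** *The success rates of classes $S\subseteq REC$ are exactly the numbers in $[0,1/2]\cup\{1\}$.*

### 4.2 Two Questions of Kummer and Stephan

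In [5, Section 2.2] it is asked whether the following equivalences hold:
$$(2,n)FIN\subseteq(5,k)FIN\iff k\ge3n-1,\tag{5}$$
$$(3,n)FIN\subseteq(4,k)FIN\iff k\ge2n-2.\tag{6}$$
Both are instances of (1). After Theorem 3.4 and the trivial cases $n=m$, only $n=3$ in (5) and $n=4,5$ in (6) remain. The case $n=4$ of (6) is contained in [5, Proposition 3.5].

**Proposition 4.5** $(3,5)FIN\not\subseteq(4,7)FIN$.

**Proof:** We give a winning strategy for Anke. Arrange the seven coordinates in a cycle. Any five of them induce a union of paths, so they include three pairwise nonadjacent ones. Anke names such a triple for each panel. Boris' four coordinates include two adjacent ones. She cuts with these two as $Z$ and with $T=\emptyset$. Each panel loses at most one coordinate.

Five coordinates remain, the target is 4, all quotas are at most 3, and all allowances are at least 1. It suffices to treat the panels $D_x=Y\setminus\{x\}$, $x\in Y$, with allowance 1. Indeed, a panel with at most four coordinates can copy some $D_x$ containing its domain. A panel with five coordinates has allowance at least 2, so it can give up $x$ and copy $D_x$.

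Rename the coordinates $1,\dots,5$. In a round each panel omits one coordinate, chosen arbitrarily unless specified. First let $D_3,D_4$ omit 1, and let $D_1,D_5$ omit 2. Boris plays some $a\in\{1,2\}$. Now two panels $D_b,D_{b'}$ have $a$ in reserve. Let $c,c'$ be the coordinates other than $a,b,b'$.

Next let $D_b,D_{b'}$ omit $a$, let $D_c$ omit $c'$, and let $D_{c'}$ omit $c$. By symmetry we may assume that Boris plays $c$. Anke cuts with $Z=\{a,c\}$ and concedes the other three coordinates. The panels $D_a,D_c$ contain only one element of $Z$, and each of the others has an element of $Z$ in reserve. So the cut is legal, and she wins. ∎

**Proposition 4.6** $(2,3)FIN\subseteq(6,8)FIN\subseteq(5,7)FIN$.

**Proof:** The second inclusion is Fact 1.3. For the first we use candidates with $k=8$. Each triple hits each candidate at two or more coordinates. Call a string $\sigma$

- *forced at $z$* if $\sigma\preceq u_z$ for a candidate $u$ such that some triple containing $z$ conflicts with $u$ at a coordinate other than $z$;
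- *supported at $z$* if, for all $j\ne z$ with at most one exception, some triple $D\supseteq\{z,j\}$ has $\sigma\preceq F_{D,z}$.

It is *good at $z$* if it is forced or supported at $z$. Goodness is recursively enumerable and passes to initial segments.

For any candidate $w$, at least six strings $w_z$ are supported at $z$. To see this, write $j\to z$ if $j\ne z$ and no triple containing $j$ and $z$ hits $w$ at $z$. If $j\to z$ and $j'\to z'$ with $z\ne z'$, then $\{j,z\}$ and $\{j',z'\}$ are disjoint. Otherwise a triple containing both pairs would have at most one hit. An unsupported $z$ has two predecessors, so three unsupported coordinates would require nine points.

*Construction.* The strings $g_z$ start empty. At stage $s$ choose $\ell_s$ larger than the lengths of all candidates used so far, including the witnesses for forced strings. Find a candidate $w$ of length $\ell_s$, and let $W$ be the set of coordinates where it conflicts with $g$. Continue the enumeration of good strings for at least $s$ steps, and until six strings $w_z$ with $z\notin W$ have appeared. For every $z\notin W$, extend $g_z$ as far along $w_z$ as goodness at $z$ has been established.

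Say that $z$ *guards* $j\ne z$ at stage $s$ if there is a triple $D\ni j$ with the following property: every candidate $v$ of length at least $\ell_s$ which conflicts with $g_z$ at the start of the stage also conflicts with $D$ at a coordinate other than $j$. In that case $D$ hits all these candidates at $j$, and their strings $v_j$ are forced at $j$.

*Claim 1. Each $z$ guards all other coordinates with at most one exception.*

This is clear if $g_z$ is empty or supported. Suppose that it is forced, via a candidate $u$ and a triple $D$ which conflicts with $u$ at $a\ne z$. Then $g_z\preceq F_{D,z}$. Let $v$ be a candidate of length at least $\ell_s$ which conflicts with $g_z$. It conflicts with $D$ at $z$, so $z$ guards $a$. Also $D$ hits $v$ at $a$, so $v$ conflicts with $u$ at both $a$ and $z$. For any other $j$, the triple $\{a,z,j\}$ hits $u$ at $a$ or $z$, and conflicts with $v$ there. So $z$ guards $j$.

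*Claim 2. Let $v$ be a candidate of length at least $\ell_s$, and let $V$ be the set of its conflicts with $g$ at the start of stage $s$. If $V\ne\emptyset$, then at least six coordinates outside $V$ are guarded by members of $V$.*

This claim implies $|V|\le2$. Together with the count of supported strings it also shows that stage $s$ terminates. It is vacuous at the first stage. Assume it for stage $s$, with $w,W$ as in the construction, and consider $v,V$ at stage $s+1$. Now $g_j\preceq w_j$ for $j\notin W$, and $g_j$ is unchanged for $j\in W$.

Suppose first that $V\cap W=\emptyset$. Then $v$ and $w$ conflict on $V$, so $|V|\le2$. If $|V|=1$, use Claim 1. If $V=\{a,b\}$ and $j\notin V$, then $\{a,b,j\}$ hits $w$ at $a$ or $b$, and that coordinate guards $j$.

Suppose next that $V\cap W\ne\emptyset$. If a member of $V\cap W$ guards $j$ at stage $s$, it still does so at stage $s+1$. Moreover $w_j\preceq v_j$, so $j\in V$ iff $j\in W$. If $W\subseteq V$, the claim therefore follows from the claim for $w$. Otherwise $W=\{a,b\}$ with $a\in V$ and $b\notin V$. Then $a$ does not guard $b$ at stage $s$. So it guards the other six coordinates, and they lie outside $V$. This proves Claim 2.

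*Verification.* Let $X$ be the set of $z$ for which $g_z$ eventually conflicts with $f_z$, and let $P$ be the set of $z$ for which $g_z$ stays finite. Six strings are extended at every stage, so $|P|\le2$. Assume for a contradiction that $|X\cup P|\ge3$, and choose $a\in X\setminus P$.

Fix a stage $s$ at which $g_a$ is extended. Take it so late that all conflicts on $X$ are present and all $g_j$ with $j\in P$ are final. We also require that, for $j\in P$, the string $f_j\restriction(|g_j|+1)$ has been enumerated if it is good. Let $w$ be the candidate of this stage and put $v=f\restriction\ell_s$. Then $w$ and $v$ conflict at $a$. Furthermore:

$(*)$ If $j\in P\setminus X$ and $v_j$ is forced at $j$, then $w$ and $v$ conflict at $j$.

For otherwise $g_j$ would be extended.

By Claim 2, six coordinates $j\notin X$ have $v_j$ forced. At most five coordinates lie outside $X\cup P$, so one of the six, say $c$, is in $P$. By $(*)$ and Fact 4.1, $w$ and $v$ conflict exactly at $a$ and $c$.

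Choose $b\in(X\cup P)\setminus\{a,c\}$. The triple $\{a,b,c\}$ hits $w$ at $a$ or $c$, so $v_b$ is forced at $b$. Since $w_b=v_b$, it follows from $(*)$ that $b\in X$. Thus both $w$ and $v$ conflict with $g_b$. By Claim 1, $b$ guards $a$ or $c$, so $w$ and $v$ agree at that coordinate. This is a contradiction. ∎

**Corollary 4.7** *Equivalence* (6) *holds for all $n\ge3$. Equivalence* (5) *holds for all $n\ge2$ except $n=3$, where it fails.*

**Open Problem:** For $m<n<2m$, determine the least $k$ with $(m,n)FIN\subseteq(h,k)FIN$ as a function of $m$, $n$ and $h$.

*Correction to Section 1:* the number of $n$-element subsets of the $k$ functions should read $\binom{k}{n}$.
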